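# Green Functions of Differential Operators Whose Native Spaces Are Not Generalized Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a differential operator on $\mathbb R^d$ with real constant coefficients. We call $L$ admissible if its symbol is positive and both the reciprocal of the symbol and the Green function $G$ are integrable. Ye proved that $G$ is then positive definite. He also proved that, if $L=\mathbf P^{*T}\mathbf P$ for a vector differential operator $\mathbf P$, the native space of $G$ is the generalized Sobolev space of $\mathbf P$. We determine how far the second result extends without the factorization, allowing equivalent norms and countably many differential operators. For $2m>d$, it extends to all admissible operators of order $2m$ if and only if $d=1$ or $(d,2m)$ is $(2,4)$, $(2,6)$ or $(3,4)$. For exponentially decaying $G$, the condition becomes $d\le2$ or $(d,2m)=(3,4)$. Finally, for every $d\ge2$ we construct admissible operators of high order whose native spaces have any prescribed finite smoothness, but are mapped into $\mathrm L_2$ by no constant-coefficient differential operator of positive order.

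## 1 Introduction

Kernel methods for scattered data approximation and statistical learning are usually analyzed in the reproducing-kernel Hilbert space, or native space, of the kernel (see [11]). It is therefore useful to describe this space by conditions on derivatives. For this purpose Ye [12] associated with a sequence $\mathbf P=(P_1,P_2,\dots)^T$ of differential operators the generalized Sobolev space
$$\mathrm H_{\mathbf P}(\mathbb R^d):=\Big\{f\in\mathrm{Re}(\mathrm L_2(\mathbb R^d)):\ \sum_n\|P_nf\|_{\mathrm L_2}^2<\infty\Big\}.$$
Here $\mathrm{Re}$ selects the real-valued functions. Differential operators have real constant coefficients unless we say otherwise.

There are two main theorems in [12]. The first gives conditions on a differential operator $L$ under which its Green function $G$ is positive definite. We call such operators admissible (Definition 2.1). The second identifies the native space $\mathcal N_G(\mathbb R^d)$ with $\mathrm H_{\mathbf P}(\mathbb R^d)$ under the further hypothesis $L=\sum_{j=1}^nP_j^*P_j$. The gap between the two theorems raises two questions. *Is the native space of an admissible operator always a generalized Sobolev space, at least as a set?* If not, *must it impose square integrability on any combination of derivatives at all?*

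Fasshauer and Ye [5] extended the theory to distributional operators. This class contains the pseudo-differential operator $L^{1/2}$, so it does not tell us whether differential operators suffice. Hilbert's theorem [7] that positive polynomials need not be sums of squares does not answer the questions either, because it obstructs only equality of norms (Example 2.1). Verchota [10] studied a related problem, in which sums of squares representing an elliptic symbol exactly are required to be coercive on bounded domains.

The closest algebraic facts concern the forms of Motzkin and Robinson, which dominate no nonzero square (see [3, 8]). Locally dominated squares are also a tool in the recent study of polynomials none of whose odd powers is a sum of squares (see [2], and [1] for further developments). These obstructions come from real zeros. An admissible symbol has no real zeros, tends to infinity, and has a reciprocal with an integrable Fourier transform. We know of no earlier answer to either question.

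Theorem 5.1 answers the first question for every dimension $d$ and every possible order $2m>d$.

| Class of operators of order $2m$ | $\mathcal N_G$ is always some $\mathrm H_{\mathbf P}$ exactly when |
|---|---|
| admissible | $d=1$ or $(d,2m)\in\{(2,4),(2,6),(3,4)\}$ |
| admissible, with $G$ decaying exponentially | $d\le2$ or $(d,2m)=(3,4)$ |

In the plane, no polynomial rate can replace exponential decay (Example 5.1). In our counterexamples the native norm cannot be recovered, even up to equivalence, by operators with continuous variable coefficients (Theorem 4.1).

Our main construction, Theorem 5.2, answers the second question negatively in every dimension $d\ge2$. For each $s$ there is an admissible operator of high order whose native space consists of $\mathrm C^s$ functions, and yet the only generalized Sobolev space containing it is $\mathrm{Re}(\mathrm L_2(\mathbb R^d))$.

## 2 Background

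We use the unitary Fourier transform. The symbol of $P=\sum c_\alpha D^\alpha$ is $p(\mathbf x)=\sum c_\alpha(i\mathbf x)^\alpha$. The real-valued symbols are exactly the real polynomials that are *even*, meaning $p(-\mathbf x)=p(\mathbf x)$. We write
$$t=|\mathbf x|,\qquad \theta=\mathbf x/t,\qquad \langle\mathbf x\rangle=(1+t^2)^{1/2},$$
and $\mathbf x=(x,y)$ in the plane. The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of the variables, and $A\asymp B$ means $A\lesssim B\lesssim A$. Constants may depend on the polynomials under discussion.

**Definition 2.1.** A differential operator $L$ with symbol $l$ is *admissible* if $l>0$ on $\mathbb R^d$, $1/l\in\mathrm L_1(\mathbb R^d)$, and the Green function
$$G(\mathbf y):=(2\pi)^{-d}\int_{\mathbb R^d}\frac{e^{i\mathbf x^T\mathbf y}}{l(\mathbf x)}\,\mathrm d\mathbf x$$
belongs to $\mathrm L_1(\mathbb R^d)$. An admissible operator is *representable* if $\mathcal N_G(\mathbb R^d)=\mathrm H_{\mathbf P}(\mathbb R^d)$ as sets, for some finite or countable vector $\mathbf P$ of differential operators.

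Admissibility is the hypothesis of [12, Theorem 4.1]. It forces the order to be an even number $2m>d$. By the Riemann–Lebesgue lemma it also gives
$$l(\mathbf x)\to\infty\quad\text{as }t\to\infty,\qquad\text{and hence}\qquad l\gtrsim1. \tag{2.1}$$

**Example 2.1.** If an admissible operator is elliptic, then $l\asymp\langle\mathbf x\rangle^{2m}$. By Theorem 3.1 below, its native space is the classical Sobolev space of order $m$. Thus it is representable whether or not $l$ is a sum of squares.

## 3 Native Spaces and Nonnegative Polynomials

This section collects the known results that we need.

### 3.1 Native Spaces

**Theorem 3.1** ([12, Theorem 4.1], [11, Theorem 10.12]). *If $L$ is admissible, then $G$ is positive definite and*
$$\mathcal N_G(\mathbb R^d)=\Big\{f\in\mathrm{Re}(\mathrm L_2(\mathbb R^d)):\ \|f\|_{\mathcal N_G}^2=\int l\,|\hat f|^2<\infty\Big\}.$$

We identify each such $f$ with its continuous representative, which exists because $\hat f\in\mathrm L_1$.

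### 3.2 Nonnegative Polynomials

A *sum of squares* is a finite sum of squares of real polynomials.

**Theorem 3.2** ([7], [9]). *(a) Every nonnegative quartic form in at most three variables is a sum of squares. (b) The sums of squares of degree at most $2m$ form a closed cone.*

By (b), a sequence of sums of squares bounded by a fixed multiple of $\langle\mathbf x\rangle^{2m}$ has a subsequence converging pointwise to a sum of squares.

The polynomials of Robinson and Motzkin are
$$R=\sum_{i=1}^3x_i^6-\sum_{i\ne j}x_i^4x_j^2+3x_1^2x_2^2x_3^2,\qquad M(X,Y)=X^4Y^2+X^2Y^4-3X^2Y^2+1 .$$

**Lemma 3.1.** *(a) $R\ge0$, and its zero set consists of the ten lines through $(\pm1,\pm1,\pm1)$ and the permutations of $(\pm1,\pm1,0)$. On the unit sphere, $R$ is comparable to the squared distance to this set. No nonzero cubic form vanishes on all ten lines.*

*(b) $M(X,Y)\gtrsim\min\{1,(X^2-1)^2+(Y^2-1)^2\}$.*

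*Proof.* (a) Let $a\ge b\ge c$ be the numbers $x_i^2$. Then
$$R=(a-b)^2(a+b-c)+c(a-c)(b-c)\ge a(a-b)^2+c(b-c)^2 .$$
This gives the zeros and the lower bound. The upper bound follows from Taylor's formula.

The zero set is invariant under sign changes of the coordinates. By symmetry it therefore suffices to consider the cubics $x_1x_2x_3$ and $x_1(\alpha x_1^2+\beta x_2^2+\gamma x_3^2)$. The first is nonzero at $(1,1,1)$. If the second vanishes on the ten lines, then $\alpha+\beta+\gamma=\alpha+\beta=\alpha+\gamma=0$, so it is zero.

(b) Put $\alpha=(X^4Y^2)^{1/3}$ and $\beta=(X^2Y^4)^{1/3}$. Then
$$2M=(\alpha+\beta+1)\big((\alpha-\beta)^2+(\alpha-1)^2+(\beta-1)^2\big).$$
If $M$ is small, then $\alpha$ and $\beta$ are $1+O(\sqrt M)$, and so are $X^2=\alpha^2/\beta$ and $Y^2=\beta^2/\alpha$. ∎

## 4 Connecting Native Spaces of Green Functions to Sums of Squares

### 4.1 A Criterion for Representability

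**Theorem 4.1.** *Let $L$ be admissible. A differential operator with symbol $p$ maps $\mathcal N_G(\mathbb R^d)$ into $\mathrm L_2(\mathbb R^d)$ if and only if $|p|^2\lesssim l$. Moreover, the following are equivalent.*

1. *$L$ is representable.*
2. *$l\asymp\sigma$ for some sum of squares $\sigma$.*
3. *$\mathcal N_G(\mathbb R^d)=\mathrm H_{\mathbf P}(\mathbb R^d)$ with equivalent norms for some finite $\mathbf P$.*
4. *There are countably many differential operators $P_n$ with continuous real variable coefficients such that $\sum_n\|P_nf\|_{\mathrm L_2}^2\asymp\|f\|_{\mathcal N_G}^2$ for all real $f\in\mathrm C_0^\infty(\mathbb R^d)$.*

*Proof.* Let $w_1\gtrsim1$ and $w_2\ge0$ be even measurable weights, with $w_1$ finite. Suppose that $\int w_1|\hat f|^2<\infty$ implies $\int w_2|\hat f|^2<\infty$ for real $f$. Then $w_2\lesssim w_1$ almost everywhere. Otherwise there are even probability densities $g_j$ carried by $\{w_2\ge4^jw_1\}$, and $\hat f=(\sum_j2^{-j}g_j/w_1)^{1/2}$ gives a contradiction. With Plancherel's theorem, this proves the first assertion.

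(1)⇒(2). Let $w=\sum_n|p_n|^2$, where $p_n$ is the symbol of $P_n$. The observation gives $w\lesssim l$ almost everywhere. The partial sums are continuous, so they satisfy this bound everywhere. Hence $w$ is a sum of squares by Theorem 3.2(b). The reverse inclusion of spaces gives $l\lesssim1+w$. By (2.1), $l\asymp1+w$.

(2)⇒(3). Write $\sigma=\sum_jq_j^2$ and split each $q_j$ into its even and odd parts. Then $p_j=q_j^{\rm even}+iq_j^{\rm odd}$ is the symbol of a differential operator, and
$$\sum_j|p_j(\mathbf x)|^2=\tfrac12\big(\sigma(\mathbf x)+\sigma(-\mathbf x)\big)\asymp l(\mathbf x).$$

Clearly (3) implies (1) and (4).

(4)⇒(2). The equivalence extends to complex test functions by taking real and imaginary parts. Fix $\gamma\in\mathrm C_0^\infty$ with $\|\gamma\|_{\mathrm L_2}=1$. For $r\ge1$ put $f(\mathbf y)=r^{-d/2}\gamma(\mathbf y/r)e^{i\mathbf x^T\mathbf y}$. Each $\|P_nf\|_{\mathrm L_2}^2$ is a positive semidefinite quadratic form in finitely many monomials of $\mathbf x$, and so is a sum of squares. Uniformly in $r$,
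$$\sigma_r(\mathbf x):=\sum_n\|P_nf\|_{\mathrm L_2}^2\asymp\int l(\mathbf x+\mathbf v/r)\,|\hat\gamma(\mathbf v)|^2\,\mathrm d\mathbf v .$$
The right side is $O(\langle\mathbf x\rangle^{2m})$ and tends to $l(\mathbf x)$ as $r\to\infty$. By Theorem 3.2(b), each $\sigma_r$ is a sum of squares, and a subsequence converges to a sum of squares $\sigma\asymp l$. ∎

### 4.2 Integrability and Decay of Green Functions

We say that $G$ *decays exponentially* if $|G(\mathbf y)|\lesssim e^{-c|\mathbf y|}$ for some $c>0$.

**Lemma 4.1.** *Let $l>0$ be a polynomial with $1/l\in\mathrm L_1$. (a) If $|D^\alpha l|\lesssim l$ for all $\alpha$, then $G$ decays exponentially. (b) If $G$ decays exponentially, then $l$ has no zeros in some tube $\{\mathbf z\in\mathbb C^d:|\mathrm{Im}\,\mathbf z|<c\}$.*

*Proof.* (a) Taylor's formula gives $|l(\mathbf x+i\mathbf v)|\ge l(\mathbf x)/2$ for $|\mathbf v|\le c$, if $c$ is small. On almost every line parallel to $\mathbf y$, the function $1/l$ is an integrable rational function. Shifting these lines by $ic\mathbf y/|\mathbf y|$ gives $|G(\mathbf y)|\lesssim e^{-c|\mathbf y|}$.

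(b) The function $\hat G$ extends holomorphically to a tube, and the identity $l\hat G=(2\pi)^{-d/2}$ persists there. ∎

The next lemma derives the integrability of $G$ from the size of $l$ alone. By a *gauge* we mean a finite sum of terms
$$t^a\prod_{z\in Z}|\theta-z|^{b_z},\qquad a\ge0,\quad b_z\ge0,$$
one of which is $t^2$. Here $Z$ is a finite subset of the unit sphere.

**Lemma 4.2.** *Let $d\ge2$, let $l>0$ be a polynomial with $1/l\in\mathrm L_1$, and let $0\le\varepsilon<1/(d+1)$. If some gauge $W$ satisfies $W^{1-\varepsilon}\lesssim l\lesssim W$ for large $t$, then $G\in\mathrm L_1$.*

*Proof.* The norm $\|g\|_A:=\|\check g\|_{\mathrm L_1}$ is invariant under invertible linear changes of variables. For $g$ supported in a fixed ball, the Cauchy–Schwarz inequality and Plancherel's theorem give $\|g\|_A\lesssim\|g\|_{\mathrm C^d}$.

Take a smooth $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
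$$\psi_j=\chi(2^{-j}t)-\chi(2^{1-j}t),\qquad\chi_{z,i}=\chi(2^i|\theta-z|).$$
It suffices to show that $\sum_j\|\psi_j/l\|_A$ converges when taken over large $j$.

Fix $i_0\ge2$ such that the caps $|\theta-z|\le2^{1-i_0}$ are disjoint. Fix an integer $\Lambda>i_0$ such that $\Lambda b_z\ge a$ whenever a term of $W$ has $b_z>0$. Split $\psi_j$ into the $O(j)$ pieces
$$\psi_j\Big(1-\sum_z\chi_{z,i_0}\Big),\qquad\psi_j(\chi_{z,i}-\chi_{z,i+1})\quad(i_0\le i<\Lambda j),\qquad\psi_j\chi_{z,\Lambda j}.$$
They are supported in the cells of the shell $2^{j-1}\le t\le2^{j+1}$ given respectively by
$$\operatorname{dist}(\theta,Z)\ge2^{-i_0},\qquad2^{-i-1}\le|\theta-z|\le2^{1-i},\qquad|\theta-z|\le2^{1-\Lambda j}.$$
On each cell, $W$ is uniformly comparable to a constant $w\ge4^j$. For the third type of cell this holds because the terms with $b_z>0$ are bounded there.

On a cell of the first type we rescale by $2^j$. On the others we write $\mathbf x=2^j(sz+2^{-i}\xi)$ with $\xi\perp z$, taking $i=\Lambda j$ for the third type. With $r=(s^2+4^{-i}|\xi|^2)^{1/2}$ we have
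$$2^{-j}t=r,\qquad4^i|\theta-z|^2=\frac{2|\xi|^2}{r(r+s)}.$$
Thus each rescaled cell lies in a fixed ball and contains a ball of fixed radius. The rescaled cutoffs are uniformly bounded in $\mathrm C^d$.

The rescaled polynomial $l$ is $O(w)$ on its cell. By the equivalence of norms on polynomials of fixed degree, so are all its derivatives. Since $l\gtrsim w^{1-\varepsilon}$, the derivatives of $1/l$ up to order $d$ are $O(w^{(d+1)\varepsilon-1})$ there. Hence
$$\|\psi_j/l\|_A\lesssim j\,4^{-j(1-(d+1)\varepsilon)},$$
which is summable. ∎

### 4.3 Representable Operators

In the plane, a positive polynomial factors near infinity. The use of Puiseux expansions for symbols in two variables is classical in the theory of hypoelliptic operators (see [6]).

**Lemma 4.3.** *Let $l(x,y)>0$ have degree $2m$, with coefficient $1$ at $y^{2m}$. Then $l=|q|^2$ for real $x,y$ with $|x|$ large, where $q$ is a product of factors*
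$$f_\gamma(x,y)=\prod_{w^n=x}(y-\gamma(w))$$
*with $n=n_\gamma\ge1$ and $\gamma$ meromorphic at infinity. Moreover, $q=y^m+\sum_{j<m}a_j(x)y^j$, where $a_j$ is meromorphic at infinity and $a_j=O(|x|^{m-j})$.*

*Proof.* By Puiseux's theorem, the monic irreducible factors of $l$ over the field of meromorphic germs at $x=\infty$ have the form $f_\gamma$. Conjugation of Laurent coefficients, $\gamma\mapsto\bar\gamma$, permutes these factors and preserves their multiplicities.

Suppose that a factor were fixed. Then $\bar\gamma(w)=\gamma(\zeta^2w)$ for some $\zeta$ with $\zeta^{2n}=1$. For large real $r$,
$$\overline{\gamma(\zeta r)}=\bar\gamma(\zeta^{-1}r)=\gamma(\zeta r).$$
Since $\zeta^n=\pm1$, the point $(\zeta^nr^n,\gamma(\zeta r))$ would be a real zero of $l$.

The factors therefore come in conjugate pairs, and we form $q$ by choosing one from each pair. The bounds on $a_j$ hold because all roots of $l(x,\cdot)$ are $O(|x|)$. ∎

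**Theorem 4.2.** *An admissible operator of order $2m$ on $\mathbb R^d$ is representable in each of the following cases:*

*(a) $d=1$;*

*(b) $2m=4$ and $d\in\{2,3\}$;*

*(c) $d=2$ and $G$ decays exponentially;*

*(d) $d=2$ and $2m=6$.*

*Proof.* We verify condition (2) of Theorem 4.1. This condition and the hypotheses are invariant under linear changes of variables. Let $l_j$ denote the homogeneous part of $l$ of degree $j$. It vanishes for odd $j$.

(a) Here $l\asymp1+x^{2m}$.

(b) We have $l_4\ge0$. By (2.1), $l_2>0$ at the nontrivial zeros of $l_4$. Thus $l_2\gtrsim t^2$ in a conic neighborhood of these zeros, and $l_4\gtrsim t^4$ outside it. It follows that $l\asymp l_4+\langle\mathbf x\rangle^2$, which is a sum of squares by Theorem 3.2(a).

(c) Choose coordinates in which Lemma 4.3 applies. Replace each $\gamma$ in $q$ by its polynomial part $\tilde\gamma$. Each resulting factor is a symmetric polynomial in the roots of $w^n=x$. Hence their product $\tilde q$ is a polynomial in $x,y$.

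By Lemma 4.1(b), $|\mathrm{Im}\,\gamma(w)|\ge c$ whenever $w^n$ is real and large. Since $\gamma-\tilde\gamma\to0$, the quotient $(y-\tilde\gamma(w))/(y-\gamma(w))$ tends to $1$ uniformly in real $y$. So $l\asymp|\tilde q|^2$ for large $|x|$. For bounded $x$, both $l$ and $1+|\tilde q|^2$ are comparable to $1+y^{2m}$. Therefore $l\asymp1+|\tilde q|^2$.

(d) The real linear factors of $l_6$ have even multiplicities, and at most one has multiplicity at least $4$. Choose coordinates so that this factor, if present, is $y$, and so that $l_6(0,1)=1$. We first prove
$$l\gtrsim1+y^2. \tag{4.1}$$
It is enough to do this for large $t$ in a conic neighborhood of each zero line $y=s_0x$ of $l_6$.

Suppose that the zero is double. Write $l=x^6f(y/x,x^{-2})$ with a polynomial $f(s,r)$. Then $f_s(s_0,0)=0<f_{ss}(s_0,0)$. By the implicit function theorem, the minimum $\phi(r)$ of $f(\cdot,r)$ near $s_0$ is analytic at $r=0$. By (2.1), $r^{-3}\phi(r)\to\infty$ as $r\downarrow0$. Hence $\phi(r)\gtrsim r^2$, and $l\gtrsim x^2\gtrsim y^2$ near the line.

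Suppose next that $y^4\mid l_6$ and $s_0=0$. If $l_4(1,0)>0$, then $l\gtrsim t^4$ near the line. Otherwise $l_4(1,0)=0$. Then $l$ has degree at most $3$ in $x$, and by positivity and (2.1) it is quadratic in $x$. So $\min_xl(x,y)$ is a rational function of $y$. It tends to $+\infty$ at both ends of the real line, and is therefore $\gtrsim y^2$. This proves (4.1).

Now take $q$ from Lemma 4.3, and obtain $\tilde q$ by replacing each *coefficient* $a_j$ by its polynomial part. Then $\tilde q$ is a cubic polynomial with coefficient $1$ at $y^3$. For a large constant $C$ and large $t$, both $l$ and $|\tilde q|^2$ are comparable to $y^6$ on $|y|\ge C|x|$. On $|y|\le C|x|$ we have
$$|q-\tilde q|\lesssim\frac{1+y^2}{|x|}\lesssim1+|y|.$$
Together with (4.1), this gives $l\asymp1+y^2+|\tilde q|^2$. ∎

## 5 Examples of Native Spaces That Are Not Generalized Sobolev Spaces

We repeatedly use the following observation. If a polynomial is $O(t^k)$ along a line through the origin, then its homogeneous parts of degree greater than $k$ vanish on that line.

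### 5.1 Two-Dimensional Cases

The first example adapts Hilbert's method of forced zeros (see [7, 8]) to directions at infinity.

**Example 5.1 (Order at least eight).** Let $m\ge4$ and put
$$H=\prod_{j=1}^{m-1}(y-jx),\qquad l=x^2H^2+y^{m-3}H+\langle\mathbf x\rangle^{2m-6}+C .$$
This is an even polynomial of degree $2m$. In a narrow cone about $x=0$, the second term is positive. Outside that cone,
$$|y^{m-3}H|\lesssim t^{-1}|xH|\,t^{m-3}\le t^{-1}(x^2H^2+t^{2m-6}).$$
So $l>0$ if $C$ is large, and for large $t$,
$$l\asymp x^2H^2+|y^{m-3}H|+t^{2m-6}.$$
The right side is comparable to a gauge. The zeros of $xH$ on the unit circle are simple, so the integral of $1/l(t\theta)$ over that circle is at most a constant times
$$\int_{\mathbb R}\frac{\mathrm d\varphi}{t^{2m}\varphi^2+t^{2m-6}}=\pi t^{3-2m}.$$
Thus $1/l\in\mathrm L_1$, and $L$ is admissible by Lemma 4.2.

Suppose that $q^2\lesssim l$. On the $m-1$ lines where $H=0$, we have $q=O(t^{m-3})$. The homogeneous part of $q$ of degree $m-2$ therefore vanishes on $m-1$ lines, so it is zero. On $x=0$ we have $q=O(t^{m-2})$. Hence $q(0,y)$ has degree at most $m-3$. But $l(0,y)$ has degree $2m-4$, so $l$ is not comparable to a sum of squares. By Theorem 4.1, $L$ is not representable.

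These Green functions attain any polynomial rate of decay. Indeed, $|D^\alpha l|\lesssim\langle\mathbf x\rangle^6l$ for all $\alpha$, and so $|D^\alpha(1/l)|\lesssim\langle\mathbf x\rangle^{6|\alpha|+6-2m}$. If $s\in\mathbb N$ and $m\ge3s+5$, these derivatives are integrable for $|\alpha|\le s$. Then $|G(\mathbf y)|\lesssim\langle\mathbf y\rangle^{-s}$.

### 5.2 d-Dimensional Cases

**Example 5.2 (Exponential decay).** Let $d\ge3$, $m\ge3$ and $2m>d$. Write $\mathbf x=(\mathbf x',\mathbf x'')\in\mathbb R^3\times\mathbb R^{d-3}$ and put
$$l=x_1^{2m-6}R(\mathbf x')+\langle\mathbf x''\rangle^2\langle\mathbf x\rangle^{2m-2}.$$
The integral of $1/l$ over $\mathbf x'$ is $O(\langle\mathbf x''\rangle^{3-2m})$, so $1/l\in\mathrm L_1$. Derivatives of $l$ of order at least two are $O(\langle\mathbf x\rangle^{2m-2})$, and hence $O(l)$. For the coordinate vectors $\mathbf e_j$,
$$0<l(\mathbf x\pm\mathbf e_j)=l(\mathbf x)\pm\partial_jl(\mathbf x)+O(\langle\mathbf x\rangle^{2m-2}).$$
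So the first derivatives are $O(l)$ as well. By Lemma 4.1(a), $G$ decays exponentially and $L$ is admissible.

Restrict to $\mathbf x''=0$ and suppose that $q^2\lesssim l$ there. Then $\deg q\le m$, and the part $q_m$ of degree $m$ satisfies $q_m^2\lesssim x_1^{2m-6}R$. Thus $q_m=x_1^{m-3}c$ for a cubic form $c$ with $c^2\lesssim R$. Lemma 3.1(a) gives $c=0$. So every sum of squares dominated by this restriction of $l$ has degree at most $2m-2$, while the restriction has degree $2m$. Hence $L$ is not representable.

Theorem 4.2 and these two examples cover all pairs $(d,2m)$, and so prove the following classification.

**Theorem 5.1.** *Let $2m>d$.*

*(a) All admissible operators of order $2m$ on $\mathbb R^d$ are representable if and only if $d=1$ or $(d,2m)\in\{(2,4),(2,6),(3,4)\}$.*

*(b) All admissible operators of order $2m$ on $\mathbb R^d$ with exponentially decaying Green functions are representable if and only if $d\le2$ or $(d,2m)=(3,4)$.*

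### 5.3 Native Spaces That Control No Derivative in $\mathrm L_2$

We now construct an admissible symbol that dominates the square of no nonconstant polynomial. Making the symbol small along many lines will exclude polynomials of degree at least two. Lines cannot exclude linear polynomials, since an admissible symbol grows at least quadratically on every line. We exclude those by adding curves along which the symbol grows like $t^{8/5}$.

In the plane we first need a strictly positive polynomial that dominates no square, even with a large extra factor. Let $T_k$ be the Chebyshev polynomial of degree $k$. It takes each value in $(-1,1)$ at $k$ distinct real points.

**Lemma 5.1.** *Let $K\in\mathbb N$, $k=6K$, $T=2T_k$ and $S=T^2-1$. Put*
$$B(x,y):=M\big(T(x),S(x)y^k\big).$$
*Then $B$ is even, its leading form is a positive multiple of $x^{10k}y^{4k}$, and $B\gtrsim\langle\mathbf x\rangle^{-2k}$. If a complex polynomial $p$ satisfies $|p|^2\lesssim\langle\mathbf x\rangle^{2K}B$, then $p=0$.*

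*Proof.* The first two assertions follow from the definition. Where $B$ is small, Lemma 3.1(b) gives $S^2\lesssim B$ and $|Sy^k|\ge1/2$. Hence $B\gtrsim|y|^{-2k}$ there, which proves the lower bound.

Write $p=\sum_ip_i(x)y^i$. Letting $y\to\infty$ with $x$ fixed shows that $p_i=0$ for $i>2k+K$. The zeros of $T$ are real and simple, and $B=1$ on the corresponding vertical lines. Therefore
$$T\mid p_i\qquad\text{for }i>K. \tag{5.1}$$
For large $|x|$ we have $\sqrt B\lesssim1+|x|^{4k}|y|^k+|x|^{5k}|y|^{2k}$. Thus $p=O(|x|^K)$ for $|y|\le|x|^{-4}$, and $p=O(|x|^{K+3k})$ for $|y|\le|x|^{-1}$. Rescaling these intervals to $[-1,1]$ and estimating coefficients gives
$$\deg p_i\le K+\min\{4i,\ 3k+i\}. \tag{5.2}$$

Group the terms as
$$p=\sum_{j=0}^{k-1}y^j(a_j+b_jy^k+c_jy^{2k}),\qquad(a_j,b_j,c_j)=(p_j,p_{j+k},p_{j+2k}).$$
The $2k$ zeros of $S$ are real and simple. Near each of them we may use $s=S(x)$ as an analytic coordinate. Consider the two curves $s=\pm y^{-k}$ with $y\to+\infty$. On them $B=M(T,\pm1)=s^2$, so $p=O(y^{K-k})$.

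On either curve, the Laurent expansion in $y$ of the $j$th group contains only exponents congruent to $j$ modulo $k$. Different groups cannot cancel, so each is $O(y^{K-k})$. Hence both meromorphic functions $a_j\pm b_j/s+c_j/s^2$ vanish at $s=0$ to order at least $1+(j-K)/k$. Their orders are therefore at least $e$, where $e=1$ for $j\le K$ and $e=2$ for $j>K$. Subtracting and adding, we obtain
$$S^{e+1}\mid b_j,\qquad S^{e+2}\mid a_jS^2+c_j.$$

We now compare degrees, using (5.1), (5.2) and the coprimality of $T$ and $S$.

- The polynomial $b_j$ is divisible by $TS^{e+1}$, which has degree $(2e+3)k$. Since $\deg b_j\le4k+K+j<(2e+3)k$, we get $b_j=0$.
- If $j>K$, then $c_j=0$ and $TS^2\mid a_j$. Since $\deg a_j\le K+4j<5k$, we get $a_j=0$.
- If $j\le K$, then $\deg a_j\le5K<k$ and $\deg c_j\le5k+2K<6k$. Divisibility by $S^3$ forces $c_j=-a_jS^2$. As $T\mid c_j$, it follows that $T\mid a_j$, and so $a_j=c_j=0$. ∎

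**Lemma 5.2.** *Let $d\in\{2,3\}$. For arbitrarily large $n$ there are an even polynomial $F\ge0$ of degree $2n$ and a finite subset $Z$ of the unit sphere with the following properties, where $\kappa(\theta)=\prod_{z\in Z}|\theta-z|$.*

*(a) For large $t$ we have $t^{8n/5}\kappa^2\lesssim F\lesssim t^{2n}\kappa^2$, and $F\asymp t^{2n}\kappa^2$ when $\theta$ is near $Z$.*

*(b) Every complex polynomial $p$ with $|p|^2\lesssim\langle\mathbf x\rangle^2+\langle\mathbf x\rangle^{n/120}F$ has degree at most one.*

*Proof.* *The case $d=2$.* With $K$, $k$ and $B$ as in Lemma 5.1, put
$$H=\prod_{j=1}^{33k}(y-jx),\qquad F=H^2B.$$
Then $n=40k$ and $n/120=2K$. Let $Z$ be the zero set of $H$ on the circle, so that $|H|\asymp t^{33k}\kappa$. For large $t$ we have $t^{-2k}\lesssim B\lesssim t^{14k}$, and $B\asymp t^{14k}$ when $\theta$ is near $Z$. This gives (a).

A polynomial $p$ as in (b) is $O(t)$ on every zero line of $H$. Hence $p=p_0+Hq$ with $\deg p_0\le1$ and $\deg q\le7k+K$. For large $t$ and $\theta$ near $Z$, the degree bound gives $|q|^2\lesssim t^{2K}B$. For the other directions,
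$$|q|^2\lesssim t^{2-66k}+t^{2K}B\lesssim t^{2K}B.$$
Since $B>0$, we have $|q|^2\lesssim\langle\mathbf x\rangle^{2K}B$ everywhere. Lemma 5.1 gives $q=0$.

*The case $d=3$.* We multiply the zeros of $R$ by a Chebyshev substitution, a device of Choi, Lam and Reznick [4]. A linear change of variables turns $R$ into a form $\tilde R$ whose ten zero lines pass through the points of $\Omega\times\{1\}$, where $\Omega\subset(-1,1)^2$. Put
$$F=\tilde R\big(x_3^kT_k(x_1/x_3),\ x_3^kT_k(x_2/x_3),\ x_3^k\big),\qquad n=3k.$$
This form has no nontrivial zeros with $x_3=0$. Its zeros in the plane $x_3=1$ form ten $k\times k$ grids, one over each point of $\Omega$. The map $(T_k(x_1),T_k(x_2))$ is a local diffeomorphism at each grid point. Let $Z$ be the zero set of $F$ on the sphere. Lemma 3.1(a) gives $F\asymp t^{2n}\kappa^2$, and hence (a).

A polynomial as in (b) has degree less than $4k$, and each of its homogeneous parts of degree at least two vanishes on $Z$. Set $x_3=1$ in such a part and expand it as
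$$\sum_{0\le i,j<k}x_1^ix_2^j\,q_{ij}\big(T_k(x_1),T_k(x_2)\big),\qquad\deg q_{ij}\le3.$$
This is possible because the polynomials $x^iT_k(x)^r$ with $0\le i<k$ have the distinct degrees $i+kr$, which exhaust $\mathbb N_0$. By uniqueness of tensor-product interpolation on each grid, every $q_{ij}$ vanishes on $\Omega$. Lemma 3.1(a) gives $q_{ij}=0$. ∎

**Theorem 5.2.** *For every $d\ge2$ and $s\in\mathbb N$ there is an admissible operator $L$ on $\mathbb R^d$ with the following properties.*

*(a) Every $f\in\mathcal N_G(\mathbb R^d)$ has bounded continuous derivatives up to order $s$.*

*(b) The only constant-coefficient differential operators that map $\mathcal N_G(\mathbb R^d)$ into $\mathrm L_2(\mathbb R^d)$ are the multiples of the identity.*

*In particular, $\mathcal N_G(\mathbb R^d)\subseteq\mathrm H_{\mathbf P}(\mathbb R^d)$ implies $\mathrm H_{\mathbf P}(\mathbb R^d)=\mathrm{Re}(\mathrm L_2(\mathbb R^d))$.*

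*Proof.* We construct an admissible symbol $l$ such that
$$\int\frac{\langle\mathbf x\rangle^{2s}}{l}\,\mathrm d\mathbf x<\infty,\qquad\text{and}\qquad|p|^2\lesssim l\ \text{ only for constant polynomials }p. \tag{5.3}$$
Then (a) follows from the Cauchy–Schwarz inequality, and (b) from Theorem 4.1. For the last assertion, (b) gives $P_n=c_nI$, and $\sum c_n^2<\infty$ because $\mathcal N_G\ne\{0\}$.

It suffices to treat $d\in\{2,3\}$. Every larger dimension is a sum of twos and threes, and we may multiply symbols in disjoint groups of variables. The Green functions multiply too, so admissibility and the integral condition are preserved. A polynomial whose squared modulus is dominated by the product is constant in each group of variables.

*Step 1: the symbol.* Take $F$, $Z$ and a large $n$ from Lemma 5.2. The properties in that lemma survive linear changes of variables. We may therefore assume that the leading form of $F$ equals $1$ on $E=\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. In particular $E\cap Z=\emptyset$. Put
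$$\tau=t^2,\qquad\Pi=\sum_{i<j}x_i^2x_j^2,\qquad\varrho=\Pi/\tau^2\asymp\prod_{z\in E}|\theta-z|^2 .$$
Let $J=300$, and let $a$ be the least integer with $(J-1)(5a-11)\ge n$. Define
$$u=\tau^{5a-11}\Pi^5=\tau^{5a-1}\varrho^5,\qquad h=u^{J-1}\big((J-1)u-J+\tau^{4a-9}\Pi^4\big).$$
The polynomial $h$ is divisible by $\tau^n$. Hence
$$l:=C+\tau+\tau^{1-n}Fh \tag{5.4}$$
is an even polynomial. The constant $C\ge0$ is chosen below. The degree of $l$ is $2m$, where $m=1+J(5a-1)$. By the minimality of $a$,
$$n<m<n+\frac n{J-1}+15J+1\le n+\frac n{240} \tag{5.5}$$
when $n$ is large.

Write $f=\tau^{-n}F$, so that $l=C+\tau(1+fh)$. We have
$$1+h=g(u)+\tau^{-1/5}u^{J-1/5},\qquad g(u):=(J-1)u^J-Ju^{J-1}+1 .$$
Since $g'(u)=J(J-1)u^{J-2}(u-1)$, the function $g$ is nonnegative on $[0,\infty)$ and vanishes only at $u=1$. Also $h\ge u^J/2$ for $u\ge4$.

*Step 2: the size of the symbol.* The function
$$W=\tau(1+u^J\kappa^2)=t^2+t^{2m}\varrho^{5J}\kappa^2$$
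is comparable to a gauge. We claim that, for large $t$,
$$W^{4/5}\lesssim l\lesssim W\qquad\text{and}\qquad l\lesssim\tau+\tau^{m-n}F. \tag{5.6}$$
Both upper bounds follow from $|h|\lesssim1+u^J$ and $f\lesssim\kappa^2\lesssim1$.

For the lower bound, choose a neighborhood $U$ of $E$ in the sphere on which $f\ge1/2$ for large $t$. There are three cases.

- Suppose $\theta\notin U$. Then $u\asymp\tau^{5a-1}$, so $l\gtrsim\tau+\tau^{m-n}F$. By Lemma 5.2(a), this is comparable to $W$ when $\theta$ is near $Z$. For the remaining $\theta$ it is $\gtrsim t^{2m-2n/5}\ge t^{8m/5}\gtrsim W^{4/5}$.
- Suppose $\theta\in U$ and $u\ge4$. Then $l\gtrsim\tau(1+u^J)\gtrsim W$.
- Suppose $\theta\in U$ and $u\le4$. Then $h$ is bounded and $\operatorname{dist}(\theta,E)\lesssim\tau^{-(5a-1)/10}\le\tau^{-1}$. Since $F$ is even, $f$ differs from the leading form of $F$ at $\theta$ by $O(\tau^{-1})$. Thus $f=1+O(\tau^{-1})$, and
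$$l=\tau g(u)+\tau^{4/5}u^{J-1/5}+O(1). \tag{5.7}$$
The first term is $\gtrsim\tau$ for $u\le1/2$, and the second is $\gtrsim\tau^{4/5}$ for $u\ge1/2$. So $l\gtrsim\tau^{4/5}\asymp W^{4/5}$.

This proves (5.6) for every fixed $C\ge0$. In particular $l\to\infty$, and we choose $C$ so that $l\ge1$ everywhere.

*Step 3: admissibility.* Put $\beta=2s+d+1$. The directions with $\operatorname{dist}(\theta,Z\cup E)\le t^{-\beta}$ have spherical measure $O(t^{-\beta})$. Since $l\ge1$, they make a finite contribution to the integral in (5.3). For the other directions, (5.6) gives
$$l\gtrsim t^{4(2m-10J\beta)/5}.$$
The numbers $J$ and $\beta$ do not depend on $n$, so the integral converges once $n$ is large enough. Lemma 4.2 applies with $\varepsilon=1/5<1/(d+1)$ and gives $G\in\mathrm L_1$.

*Step 4: dominated polynomials.* Suppose that $|p|^2\lesssim l$. By (5.5), (5.6) and Lemma 5.2(b), we have $p=c_0+\sum_ic_ix_i$.

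Fix $i$. The function $\varrho$ is continuous on the sphere and has an isolated zero at $\mathbf e_i$. So for each large $t$ there is a direction $\theta_t$ with $u(t\theta_t)=1$, and these directions can be chosen so that $\theta_t\to\mathbf e_i$. By (5.7),
$$l(t\theta_t)=t^{8/5}+O(1),\qquad\text{whereas}\qquad p(t\theta_t)=(c_i+o(1))\,t.$$
Hence $c_i=0$. Thus $p$ is constant, and (5.3) is proved. ∎

## 6 Extensions and Future Works

Two enlargements of the class of operators $P_n$ are proposed in [12, Section 6] and [5]: variable coefficients, and general distributional operators. For all the examples of Section 5, Theorem 4.1 shows that continuous variable coefficients do not produce an equivalent norm. On the other hand, $\|f\|_{\mathcal N_G}=\|L^{1/2}f\|_{\mathrm L_2}$ for every admissible $L$. So operators beyond the differential ones, as in [5], are already needed for Green functions of differential operators.

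Two questions remain open. The orders in Theorem 5.2 are very large, and we do not know the least order at which its conclusion (b) can occur. We also do not know whether that conclusion is compatible with exponential decay of $G$ when $d\ge3$. For $d\le2$ it is not, by Theorem 4.2.

## References

1. L. Baldi, G. Blekherman, K. Kozhasov, D. Plaumann, B. Reznick and R. Sinn, Stubborn polynomials, arXiv:2602.01191.
2. G. Blekherman, K. Kozhasov and B. Reznick, On odd powers of nonnegative polynomials that are not sums of squares, arXiv:2407.21779.
3. M. D. Choi and T. Y. Lam, Extremal positive semidefinite forms, *Math. Ann.* 231 (1977), 1–18.
4. M. D. Choi, T. Y. Lam and B. Reznick, Real zeros of positive semidefinite forms. I, *Math. Z.* 171 (1980), 1–26.
5. G. E. Fasshauer and Q. Ye, Reproducing kernels of generalized Sobolev spaces via a Green function approach with distributional operators, *Numer. Math.* 119 (2011), 585–611; arXiv:1204.6448.
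6. J. Friberg, Principal parts and canonical factorizations of hypoelliptic polynomials in two variables, *Rend. Sem. Mat. Univ. Padova* 37 (1967).
7. D. Hilbert, Über die Darstellung definiter Formen als Summe von Formenquadraten, *Math. Ann.* 32 (1888), 342–350.
8. B. Reznick, On Hilbert's construction of positive polynomials, arXiv:0707.2156.
9. R. M. Robinson, Some definite polynomials which are not sums of squares of real polynomials, in *Selected Questions of Algebra and Logic*, Nauka, Novosibirsk, 1973, 264–282.
10. G. C. Verchota, Existence of positive definite noncoercive sums of squares, arXiv:0712.2167.
11. H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.
12. Q. Ye, Reproducing kernels of generalized Sobolev spaces via a Green function approach with differential operators, arXiv:1109.0109.
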